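# A Note on Proper Quasimonotonicity and Dual Equilibrium Problems without Quasiconvexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a bifunction that is lower semicontinuous in its second variable and has supremum zero on the diagonal. Bianchi and Pini proved that, if it is also quasiconvex in that variable, then it is properly quasimonotone exactly when the dual equilibrium problem is solvable on every compact convex set. We replace quasiconvexity by a strictly weaker topological condition at the vertices of simplices. When the equivalent conditions hold, the solution sets need not be convex, but they are connected, and in a locally convex space they are acyclic. If the bifunction is also radially lower semicontinuous in its first variable, the vertex condition says only that a vertex which is an isolated solution on a simplex is the unique solution there. In this class we characterize the bifunctions whose solution sets are all nonempty and connected. Finally, under lower semicontinuity in the second variable alone, we characterize proper quasimonotonicity by the existence of solutions that survive the removal of inactive affine constraints.

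**Key words:** Dual equilibrium problem, Proper quasimonotonicity, Converse of the KKM lemma, Connected and acyclic solution sets

## Introduction

Let $X$ be a real Hausdorff topological vector space, $K\subseteq X$ a nonempty convex set, $F:K\times K\to\mathbf R$ a bifunction, and $\triangle$ the diagonal of $K\times K$. The equilibrium problem on a compact convex set $C\subseteq K$ (see [1, 2]) asks for $\overline x\in C$ with

$$F(\overline x,y)\ge \inf_\triangle F\qquad\forall y\in C. \tag{EP}$$

Its dual, or Minty, problem asks for $\overline y\in C$ with

$$F(x,\overline y)\le \sup_\triangle F\qquad\forall x\in C. \tag{DEP}$$

When dealing with DEP we assume that $\alpha=\sup_\triangle F$ is finite, and we write

$$G(x)=\{y\in K: F(x,y)\le\alpha\},\qquad S(D,C)=C\cap\bigcap_{x\in D}G(x),\qquad S(C)=S(C,C).$$

Thus $x\in G(x)$, and $S(C)$ is the solution set of DEP on $C$. Unless stated otherwise, the finite sets and compact convex sets over which we quantify are nonempty. A polytope is the convex hull of a finite set, and a simplex is the convex hull of an affinely independent finite set.

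The function $F-\alpha$ is *properly quasimonotone* (pqm) if $\min_{x\in A}F(x,y)\le\alpha$ whenever $A\subseteq K$ is finite and $y\in\operatorname{co}A$. The notion goes back to Zhou and Chen [14], and the name to Daniilidis and Hadjisavvas [7]. Our starting point is the following result.

THEOREM (Bianchi and Pini [1, Theorem 2.1]). *Let $F$ be lower semicontinuous (lsc) and quasiconvex in the second variable. Then $F-\alpha$ is pqm if and only if $S(A,\operatorname{co}A)\ne\emptyset$ for all finite $A\subseteq K$, and if and only if $S(C)\neq\emptyset$ for all compact convex $C\subseteq K$.*

John [11] had obtained the corresponding result for Minty variational inequalities, and Lassonde [12, Theorem 1] states the first equivalence for set-valued maps with convex, finitely closed values. These proofs derive proper quasimonotonicity by drawing a segment from a solution to the boundary of a polytope, so they rest on the convexity of the sets $G(x)$. Cotrina [5, Example 3.2] observed that quasiconvexity cannot simply be deleted. The same point is made by Cotrina and Svensson [6], who study the finite solvability condition under the name fip\*. A simple instance is the following.

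EXAMPLE: On $K=[-1,1]$ let $F(x,y)=x^2-y^2$. Here DEP amounts to maximizing $y^2$, so it is solvable on every compact interval. Yet $F(\pm1,0)>0$, and $F$ is not pqm. Observe that $S(K)=\{-1,1\}$: a vertex of $K$ is an isolated solution without being the only one.

We show that this last feature is always present, in any dimension. Let $F$ be lsc in the second variable and radially lsc (that is, lsc on segments) in the first. If DEP is solvable on every simplex and $F-\alpha$ is not pqm, then on some simplex a vertex is an isolated, non-unique solution. A slight modification of this statement needs no regularity in the first variable and contains the theorem of Bianchi and Pini.

Section 1 introduces the *vertex property*, which replaces quasiconvexity, and a covering condition that we call the *cone property*.

In Section 2, all three theorems assume that $F$ is lsc in the second variable. Theorem 2.1, the main result, proves the equivalences above under the vertex property and adds to them the connectedness of all solution sets, with acyclicity when $X$ is locally convex. Theorem 2.2 shows that, under radial lower semicontinuity in the first variable, the vertex property is also necessary for this conclusion. Theorem 2.3 characterizes proper quasimonotonicity with no further hypothesis on $F$, by means of a stronger notion of solution. Two counterexamples mark the limits of the results.

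## 1. The Vertex Property and the Cone Property

For a simplex $C\subseteq K$ of positive dimension and a vertex $z$ of $C$, put

$$S_z(C)=S(C\setminus\{z\},C).$$

This is the solution set of DEP on $C$ with one inequality omitted.

DEFINITION 1.1. The bifunction $F$ has the *vertex property* if, for all such $C$ and $z$,

$$z\text{ is an isolated point of }S_z(C)\ \Longrightarrow\ S_z(C)=\{z\}.$$

REMARK 1.1. If $F$ is radially lsc in the first variable, the omitted inequality follows from the others by a limit along an edge. In that case $S_z(C)=S(C)$.

PROPOSITION 1.1. *Each of the following assumptions implies the vertex property:*

i) *the sets $G(x)$ are convex, as they are when $F$ is quasiconvex in the second variable;*

ii) *$F$ is radially lsc in the first variable, and $S(C)$ is connected or empty for every simplex $C\subseteq K$.*

*Proof.* In both cases $S_z(C)$ is connected or empty, and a connected set with an isolated point is a singleton. ∎

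The vertex property is strictly weaker than quasiconvexity, and the difference is visible in the solution sets.

EXAMPLE: Write $t^+=\max\{t,0\}$. On $K=[-2,2]^2$ let

$$F(x,y)=\bigl(1-\max\{|x_1|,|x_2|\}\bigr)^+\,\bigl(\min\{|y_1|,|y_2|\}-1\bigr)^+ .$$

This function is continuous and vanishes on $\triangle$. If a compact convex set $C$ misses $(-1,1)^2$, then $S(C)=C$. Otherwise

$$S(C)=\{y\in C:|y_1|\le1\}\cup\{y\in C:|y_2|\le1\},$$

a union of two convex sets with a common point. Hence $F$ has the vertex property and DEP is always solvable. Since $S(K)$ is a cross, no bifunction that is quasiconvex in the second variable has the same solution sets.

DEFINITION 1.2. The bifunction $F$ has the *cone property* if, for every finite $A\subseteq K$ and every $z\in K$,

$$z\in S(\operatorname{co}(A\cup\{z\}))\ \Longrightarrow\ \operatorname{co}(A\cup\{z\})\subseteq\bigcup_{x\in A}G(x).$$

Proper quasimonotonicity asks the sets $G(x)$, $x\in A$, to cover $\operatorname{co}A$. The cone property asks them to cover each cone over $\operatorname{co}A$ whose apex solves DEP on that cone.

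PROPOSITION 1.2. *If $F$ has the cone property and DEP is solvable on every simplex in $K$, then $F-\alpha$ is pqm.*

*Proof.* Let $y\in\operatorname{co}A$. By Carathéodory's theorem, $y\in\operatorname{co}B$ for an affinely independent $B\subseteq A$. Apply Definition 1.2 to $B$ and any $z\in S(\operatorname{co}B)$. ∎

For variational inequalities the cone property is a familiar condition. Recall that $T:K\to\mathbf R^n$ is *pseudomonotone* if $\langle T(z),x-z\rangle\ge0$ implies $\langle T(x),x-z\rangle\ge0$.

PROPOSITION 1.3. *Let $K\subseteq\mathbf R^n$, let $T:K\to\mathbf R^n$ be continuous, and put $F(x,y)=\langle T(y),y-x\rangle$. Then $F$ has the cone property if and only if $T$ is pseudomonotone.*

*Proof.* Let $T$ be pseudomonotone, let $z\in S(\operatorname{co}(A\cup\{z\}))$, and let $y=sz+\sum_{x\in A}a_xx$ be a convex combination. The case $s=1$ is trivial, so let $s<1$. From $\langle T(z),y-z\rangle\ge0$ we get $F(z,y)\ge0$. The identity $sF(z,y)+\sum a_xF(x,y)=0$ then gives $F(x,y)\le0$ for some $x\in A$.

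Conversely, if $\langle T(z),x-z\rangle\ge0$ and $x\neq z$, then $z\in S([x,z])$. The cone property with $A=\{x\}$ gives $\langle T(y),x-z\rangle\ge0$ for $y\in[z,x)$. Let $y\to x$. ∎

For this bifunction, $S(C)$ is the solution set of the Stampacchia variational inequality. Characterizations of continuous pseudomonotone maps through such solution sets are due to John [10], and Theorem 2.2 below is a counterpart for bifunctions.

REMARK 1.2. Proper quasimonotonicity does not imply the vertex property. On $K=[-1,1]$, the function $F(x,y)=y(x-y)$ is affine in $x$ and vanishes on $\triangle$, so it is pqm. However, $S(K)=\{-1,0,1\}$. Such bifunctions are covered by Theorem 2.3.

## 2. Equilibrium problems without quasiconvexity

We use Fan's lemma in the following form.

LEMMA 2.1 (Ky Fan [8]). *Let $C\subseteq X$ be compact and convex, and let $\Phi(x)$, $x\in C$, be closed subsets of $C$. If $\operatorname{co}B\subseteq\bigcup_{x\in B}\Phi(x)$ for every finite $B\subseteq C$, then $\bigcap_{x\in C}\Phi(x)\ne\emptyset$.*

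In place of the segments of [1, 11] we work with the cones

$$N(A,y)=\Bigl\{y+\sum_{x\in A}t_x(y-x):\ t_x\ge0\Bigr\},$$

where $A\subseteq K$ is finite and $y\in K$. We note that

$$y\in\operatorname{co}A\ \Longrightarrow\ \operatorname{co}B\subseteq N(B,y)\ \text{ for some affinely independent }B\subseteq A. \tag{2.1}$$

Indeed, choose an affinely independent $B\subseteq A$ such that $y=\sum_{x\in B}b_xx$ is a convex combination with all $b_x>0$. If $u=\sum_{x\in B} c_xx$ is any convex combination, then $u-y=\sum_{x\in B}(tb_x-c_x)(y-x)$ for every $t$. The coefficients are positive for large $t$.

LEMMA 2.2. *Fix $y\in K$. To each finite $A\subseteq K$ assign a set $W(A)\subseteq\bigcap_{x\in A}G(x)$, in such a way that $B\subseteq A$ implies $W(A)\subseteq W(B)$. Let $A$ have least cardinality among the finite sets satisfying*

$$\min_{x\in A}F(x,y)>\alpha,\qquad W(A)\cap N(A,y)\ne\emptyset. \tag{2.2}$$

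*Then the vectors $x-y$, $x\in A$, are linearly independent, and $W(A)\cap N(A,y)$ lies in the relative interior $\operatorname{ri}N(A,y)$.*

*Proof.* Let $z\in W(A)\cap N(A,y)$. Then $z\ne y$, because $y\notin G(x)$ for $x\in A$. Consider any representation $z=y+\sum t_x(y-x)$ with $t_x\ge0$. The set $B=\{x:t_x>0\}$ is nonempty and $z\in W(B)\cap N(B,y)$, so $B=A$ by minimality. Thus every such representation has only positive coefficients. By Carathéodory's theorem for cones, one of them involves only linearly independent vectors. Both assertions follow. ∎

When applying this lemma we translate so that $y=0$, and we write $N=N(A,0)$ and $E=\operatorname{span}A$. We denote by $\ell$ the linear form on $E$ equal to $-1$ on $A$. Then $N$ is closed, $\operatorname{ri}N$ is open in $E$, and $\ell>0$ on $N\setminus\{0\}$. For $z\in N$, the set

$$C_z=\operatorname{co}(A\cup\{z\})$$

is a simplex with vertex set $A\cup\{z\}$. It contains $0$, and $z$ is the only maximum point of $\ell$ on it.

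The next lemma is the central step.

LEMMA 2.3. *Let $F$ be lsc in the second variable and have the vertex property. Assume that either*

a) *DEP is solvable on every polytope in $K$, or*

b) *DEP is solvable on every simplex in $K$, and $F$ is radially lsc in the first variable.*

*Then $F$ has the cone property.*

*Proof.* The sets

$$W(A)=\{z\in K: z\in S(\operatorname{co}(A\cup\{z\}))\}$$

meet the requirements of Lemma 2.2. Suppose that the cone property fails. Then there are a finite set $A$, a point $z\in W(A)$ and a convex combination $y=sz+\sum_{x\in A}a_xx$ with $\min_{x\in A}F(x,y)>\alpha$.

If $s>0$, then $z\in N(A,y)$, and (2.2) holds. If $s=0$, take $B$ as in (2.1). Any point of $S(\operatorname{co}B)$ lies in $W(B)\cap N(B,y)$, so (2.2) holds for $B$.

In either case we may discard the original $A$ and $z$ and choose $A$ as in Lemma 2.2. With the notation introduced after that lemma,

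$$\emptyset\neq Z:=W(A)\cap N\subseteq\operatorname{ri}N .$$

*Step 1: there is $z\in Z$ with $Z\cap C_z=\{z\}$.* We use the selection procedure familiar from the ordering principle of Brezis and Browder [3]. Starting from any $z_1\in Z$, choose $z_{m+1}\in Z\cap C_{z_m}$ with

$$\ell(z_{m+1})<\inf\{\ell(u):u\in Z\cap C_{z_m}\}+1/m .$$

The compact sets $C_{z_m}\subseteq K$ decrease. Hence $(z_m)$ has a cluster point $z$, which belongs to $N$ and to every $C_{z_m}$. If $x\in C_z$, then $x\in C_{z_m}$, so $z_m\in G(x)$ for all $m$. As $G(x)$ is closed in $K$, we get $z\in G(x)$. Thus $z\in Z$.

If $u\in Z\cap C_z$, then for all $m$

$$\ell(u)>\ell(z_{m+1})-1/m\ge\ell(z)-1/m .$$

So $\ell(u)\ge\ell(z)$, and $u=z$. Writing $C=C_z$, we have proved that

$$u\in W(A)\cap(C\setminus\{z\})\ \Longrightarrow\ u\notin N. \tag{2.3}$$

*Step 2: $z$ is an isolated point of $S_z(C)$.* We have $z\in S(C)\subseteq S_z(C)$. Let $u\in S_z(C)$ with $u\ne z$. The convex set $C\setminus\{z\}$ contains $\operatorname{co}(A\cup\{u\})$, so $u\in W(A)$. By (2.3), $u\notin N$. Hence the neighbourhood $\operatorname{ri}N$ of $z$ in $E$ contains no other point of $S_z(C)$.

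*Step 3: $S_z(C)$ has a second point.* For $m\ge1$ define

$$P_m=\begin{cases}\{u\in C:\ell(u)\le\ell(z)-1/m\}&\text{in case a)},\\ C_{(1-1/m)z}&\text{in case b)}.\end{cases}$$

This is a polytope in case a) and a simplex in case b). In both cases $A\subseteq P_m\subseteq C\setminus\{z\}$. Choose $w_m\in S(P_m)$. Then $w_m\in W(A)$, so $w_m\notin N$ by (2.3). A cluster point $w\in C$ of $(w_m)$ therefore lies outside $\operatorname{ri}N$. In particular $w\ne z$.

By lower semicontinuity, $F(x,w)\le\alpha$ whenever $x\in P_m$ for all large $m$. In case a) this applies to every $x\in C\setminus\{z\}$, so $w\in S_z(C)$.

In case b), since $0\in P_m$, we have $tC\subseteq P_m$ for $0\le t\le1-1/m$. Thus $F(tx,w)\le\alpha$ for all $x\in C$ and $0\le t<1$. Letting $t\to1$ gives $w\in S(C)\subseteq S_z(C)$.

Steps 2 and 3 contradict the vertex property. ∎

We turn to the topology of the solution sets.

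LEMMA 2.4. *Let $F$ be lsc in the second variable and have the cone property. Then $S(C)$ is connected or empty for every compact convex $C\subseteq K$. The same holds for $S_v(C)$ when $C$ is a simplex of positive dimension with vertex $v$. In particular, $F$ has the vertex property.*

*Proof.* Let $D=C$ or $D=C\setminus\{v\}$, respectively, and let $\Sigma=S(D,C)$, a compact set. For $z\in\Sigma$ the set $D\cup\{z\}$ is convex, and $z\in G(x)$ for all its points $x$. The cone property therefore gives

$$\operatorname{co}(A\cup\{z\})\subseteq\bigcup_{x\in A}G(x)\qquad\text{for all } z\in\Sigma\text{ and all finite }A\subseteq D. \tag{2.4}$$

Suppose that $\Sigma$ is nonempty and disconnected. Then it is covered by two disjoint relatively open sets $U_0,U_1\subseteq C$, with points $z_i\in\Sigma\cap U_i$. Put $\Psi(x)=C\cap G(x)$ for $x\in D$, and $\Psi(x)=C$ for $x\in C\setminus D$. Define

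$$\Phi(z_0)=\Psi(z_0)\setminus U_1,\qquad\Phi(z_1)=\Psi(z_1)\setminus U_0,\qquad\Phi(x)=\Psi(x)\ \text{ otherwise}.$$

These sets are closed, and their intersection is $\Sigma\setminus(U_0\cup U_1)=\emptyset$. By Lemma 2.1 there are a finite $B\subseteq C$ and $y\in\operatorname{co}B$ with $y\notin\Phi(x)$ for all $x\in B$. By symmetry we may assume $y\notin U_1$.

Consider the possibly empty set $A=\{x\in B:y\notin\Psi(x)\}\subseteq D$. If $x\in B\setminus A$, then necessarily $x=z_1$ and $y\in U_0$. So if $A\ne\emptyset$, then $y\in\operatorname{co}(A\cup\{z_1\})$, contrary to (2.4). If $A=\emptyset$, then $y=z_1\in U_1$, again a contradiction. ∎

A nonempty compact Hausdorff space is *acyclic* if it is connected and its Čech cohomology groups $\check H^q$ vanish for all $q\ge1$. All coefficients are rational. We need two standard facts (see [13, Chapter 6]).

* Čech cohomology is homotopy invariant and agrees with singular cohomology on compact polyhedra. Every class on a closed subset of a compact Hausdorff space extends to a closed neighbourhood of that subset.
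* (Alexander duality, in terms of linking numbers.) Let $L\subset\mathbf R^n$ be a compact polyhedron, let $1\le q\le n-2$, and put $d(u,y)=u-y$. If $a\in H_q(L)$ satisfies $d_*(a\times b)=0$ in $H_{n-1}(\mathbf R^n\setminus\{0\})$ for every $b\in H_{n-q-1}(\mathbf R^n\setminus L)$, then $a=0$.

The next lemma is in the spirit of the structure theorems for solution sets of Browder and Gupta [4].

LEMMA 2.5. *Let $X$ be locally convex, and let $F$ be lsc in the second variable and have the cone property. If $C\subseteq K$ is compact and convex and $S(C)\neq\emptyset$, then $S(C)$ is acyclic.*

*Proof.* The set $\Sigma=S(C)$ is connected by Lemma 2.4. Let $q\ge1$ and $\xi\in\check H^q(\Sigma)$, and extend $\xi$ to a closed neighbourhood $R$ of $\Sigma$ in $C$. Choose a relatively open $U\subseteq C$ with $\Sigma\subseteq U\subseteq\overline U\subseteq\operatorname{int}_CR$, and put $Y=C\setminus U$. If $Y=\emptyset$, then $R=C$ is contractible and $\xi=0$. So assume $Y\neq\emptyset$.

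The compact set $Y$ is covered by the sets $C\setminus G(x)$ with $x$ in some finite $A\subseteq C$. A partition of unity gives a continuous $f:Y\to\operatorname{co}A$ with

$$f(y)\in\operatorname{co}\{x\in A:y\notin G(x)\}.$$

Set

$$O=\{u\in C:\ y\notin[f(y),u]\ \text{ for all }y\in Y\}.$$

Clearly $O\subseteq U$, and $\Sigma\subseteq O$ by (2.4). The set $O$ is open in $C$, because its complement is a projection of the compact set

$$\{(u,y,t)\in C\times Y\times[0,1]:y=(1-t)f(y)+tu\}.$$

Choose a convex symmetric open neighbourhood $V$ of $0$ with $(\Sigma+V)\cap C\subseteq O$, and a finite $B\subseteq\Sigma$ with $\Sigma\subseteq B+V$. A second partition of unity gives a continuous $\pi:\Sigma\to\operatorname{co}B$ with $\pi(z)-z\in V$. The segments $[z,\pi(z)]$ lie in $O$, so $\pi$ is homotopic in $R$ to the inclusion of $\Sigma$.

Identify $P=\operatorname{co}(A\cup B)$ affinely with a polytope in some $\mathbf R^n$, $n\ge q+2$. In a sufficiently fine triangulation of $P$, let $L_0$ and $L_1$ be the unions of the closed simplices that meet $\pi(\Sigma)$ and $\overline U\cap P$, respectively. Then

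$$\pi(\Sigma)\subseteq L_0\subseteq O\cap P\subseteq\overline U\cap P\subseteq L_1\subseteq R .$$

By Tietze's theorem followed by the projection onto $P$, the restriction of $f$ to $Y\cap P$ extends to a continuous $g:\mathbf R^n\to P$.

For $u\in L_0$ and $y\in\mathbf R^n\setminus L_1$ we have $y\notin[g(y),u]$. This is obvious if $y\notin P$, and otherwise it follows from $y\in Y$ and $u\in O$. Hence the map

$$d:L_0\times(\mathbf R^n\setminus L_1)\to\mathbf R^n\setminus\{0\}$$

is homotopic to $(u,y)\mapsto g(y)-y$. The latter map factors through the second projection. Since $q\ge1$, it annihilates every product $a\times b$ with $a\in H_q(L_0)$.

By Alexander duality for $L_1$, the map $H_q(L_0)\to H_q(L_1)$ is zero, and so is its dual $H^q(L_1)\to H^q(L_0)$. The inclusion $\Sigma\to R$ is homotopic to the composition $\Sigma\xrightarrow{\pi}L_0\subseteq L_1\subseteq R$. Therefore $\xi=0$. ∎

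We can now prove the main result. By Proposition 1.1 i) it contains [1, Theorem 2.1], and the example of Section 1 shows that the extension is proper.

THEOREM 2.1. *Let $F$ be lsc in the second variable and have the vertex property. The following conditions are equivalent:*

i) *$F-\alpha$ is pqm;*

ii) *$S(A,\operatorname{co}A)\ne\emptyset$ for every finite $A\subseteq K$;*

iii) *$S(C)\neq\emptyset$ for every compact convex $C\subseteq K$;*

iv) *$S(C)$ is nonempty and connected for every compact convex $C\subseteq K$.*

*If they hold, then $F$ has the cone property. If in addition $X$ is locally convex, the sets $S(C)$ in iv) are acyclic.*

*Proof.* i) ⟹ ii): Apply Lemma 2.1 with $C=\operatorname{co}A$ and $\Phi(x)=C\cap G(x)$.

ii) ⟹ iii): The closed subsets $C\cap G(x)$, $x\in C$, of the compact set $C$ have the finite intersection property.

iii) ⟹ iv): Lemma 2.3 a) gives the cone property, and Lemma 2.4 applies.

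iv) ⟹ i): Lemma 2.3 a) again gives the cone property, and Proposition 1.2 applies.

The last assertion follows from Lemma 2.5. ∎

With mild regularity in the first variable, the vertex property moves from the assumptions into the equivalence, and solvability need only be tested on simplices.

THEOREM 2.2. *Let $F$ be lsc in the second variable and radially lsc in the first. The following conditions are equivalent:*

i) *$F-\alpha$ is pqm and $F$ has the cone property;*

ii) *$S(C)$ is nonempty and connected for every compact convex $C\subseteq K$;*

iii) *$S(C)$ is nonempty and connected for every simplex $C\subseteq K$;*

iv) *DEP is solvable on every simplex $C\subseteq K$, and a vertex of $C$ that is an isolated point of $S(C)$ is its only point.*

*If $X$ is locally convex, they are also equivalent to the acyclicity of $S(C)$ for every compact convex $C\subseteq K$.*

*Proof.* Lemmas 2.1 and 2.4 give i) ⟹ ii). The implications ii) ⟹ iii) ⟹ iv) are immediate. Remark 1.1, Lemma 2.3 b) and Proposition 1.2 give iv) ⟹ i). The last assertion follows from Lemma 2.5, since acyclic sets are nonempty and connected. ∎

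COROLLARY 2.1. *Let $F$ be lsc in the second variable and radially lsc in the first. If DEP has exactly one solution on every simplex in $K$, then $F-\alpha$ is pqm, and DEP has exactly one solution on every compact convex subset of $K$.*

*Proof.* By Theorem 2.2, only uniqueness remains to be shown. Two distinct solutions on a convex set would both be solutions on the segment joining them. ∎

The segment argument of [1, 11] for the necessity of proper quasimonotonicity uses convexity but no semicontinuity. In that setting too, connectedness can take the place of convexity.

PROPOSITION 2.1. *Suppose that $S(A,C)$ is connected whenever $C\subseteq K$ is a simplex of positive dimension and $A$ is the vertex set of a facet of $C$. If $S(A,\operatorname{co}A)\ne\emptyset$ for every affinely independent finite $A\subseteq K$, then $F-\alpha$ is pqm.*

*Proof.* Put $W(A)=\bigcap_{x\in A}G(x)$. If proper quasimonotonicity fails at a point $y$, then (2.1) produces a set satisfying (2.2). Choose $A$ as in Lemma 2.2, and take $z\in W(A)\cap N$. The set

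$$S(A,C_z)\cap N=S(A,C_z)\cap\operatorname{ri}N$$

is open and closed in $S(A,C_z)$, and it contains $z$. It misses the nonempty subset $S(A,\operatorname{co}A)$, on which $\ell=-1$. This contradicts connectedness. ∎

We now drop the vertex property as well. By the example in the Introduction, this requires a stronger notion of solution.

DEFINITION 2.1. A *constraint system* consists of a compact convex set $C\subseteq K$ and finitely many continuous affine functions $h_j:C\to\mathbf R$ such that $D=\{y\in C:h_j(y)\le0\ \forall j\}$ is nonempty. For $y\in D$ put

$$C(y)=\{x\in C:\ h_j(x)\le0\text{ for every }j\text{ with }h_j(y)=0\}.$$

A point $y\in D$ is a *firm solution* if $y\in S(C(y))$.

Thus a firm solution solves DEP on $D$, and it remains a solution when the constraints inactive at it are removed. The existence part of the next theorem adapts the inwardness argument of fixed point theory (see Halpern and Bergman [9]).

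THEOREM 2.3. *Let $F$ be lsc in the second variable. The following conditions are equivalent:*

i) *$F-\alpha$ is pqm;*

ii) *every constraint system has a firm solution;*

iii) *every constraint system in which $C$ is a simplex has a firm solution.*

*Proof.* i) ⟹ ii): For $x\in C$ let

$$U_x=\{y\in D:F(x,y)>\alpha,\ x\in C(y)\}.$$

For $y\in D$, the condition $x\in C(y)$ means that $h_j(y)<0$ whenever $h_j(x)>0$. Hence $U_x$ is open in $D$. Suppose there is no firm solution. Then the sets $U_x$ cover $D$, so there are a finite $A\subseteq C$ and a continuous $f:D\to\operatorname{co}A$ with

$$f(y)\in\operatorname{co}\{x\in A:y\in U_x\}\subseteq C(y).$$

By i), $f(y)\ne y$ for all $y\in D$.

Fix $p\in D$, put $Q=D\cap\operatorname{co}(A\cup\{p\})$, and choose an inner product on the span of $A\cup\{p\}$. Apply Brouwer's theorem to $f|_Q$ followed by the metric projection onto $Q$. This gives $y\in Q$ with

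$$\langle f(y)-y,u-y\rangle\le0\qquad\forall u\in Q.$$

Since $f(y)\in C(y)\cap\operatorname{co}A$, the point $u=y+t(f(y)-y)$ lies in $Q$ for small $t>0$. Hence $f(y)=y$, a contradiction.

ii) ⟹ iii) is trivial.

iii) ⟹ i): Suppose that i) fails. By Carathéodory's theorem there are a simplex $C\subseteq K$ with vertices $x_0,\dots,x_n$ and a point $\overline y\in C$ such that $F(x_i,\overline y)>\alpha$ for all $i$. Let $\lambda_0,\dots,\lambda_n$ be the barycentric coordinates on $C$, and for $\varepsilon>0$ put

$$h_j(y)=\lambda_j(y)-\lambda_j(\overline y)-\varepsilon,\qquad j=0,\dots,n.$$

The feasible set $D$ contains $\overline y$, and $|\lambda_j(y)-\lambda_j(\overline y)|\le n\varepsilon$ on $D$. By lower semicontinuity we can fix $\varepsilon$ so small that $F(x_i,y)>\alpha$ for all $y\in D$ and all $i$.

Let $y\in D$. Since $\sum_jh_j(y)<0$, some $h_i$ is inactive at $y$. As $h_j(x_i)<0$ for $j\ne i$, we have $x_i\in C(y)$. So $y$ is not a firm solution, and iii) fails. ∎

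The results transfer to the primal problem, because EP for $F$ is DEP for $(x,y)\mapsto-F(y,x)$. In particular, Theorem 2.2 gives the following existence result, which assumes no convexity or monotonicity of $F$.

COROLLARY 2.2. *Let $\inf_\triangle F$ be finite, and let $F$ be upper semicontinuous in the first variable and radially upper semicontinuous in the second. If EP has a nonempty connected solution set on every simplex in $K$, then the same is true on every compact convex subset of $K$. These solution sets are acyclic if $X$ is locally convex.*

We close with two counterexamples. The first shows that radial lower semicontinuity cannot be omitted from Theorem 2.2. It also shows that Theorem 2.1 would fail if $S_z(C)$ were replaced by $S(C)$ in Definition 1.1.

COUNTEREXAMPLE 1: On $K=[0,2]$ let $\phi(t)=t+2$ for $t<1$ and $\phi(t)=t-1$ for $t\ge1$. Put $F(x,y)=\phi(y)-\phi(x)$. The function $\phi$ is lsc and injective, so DEP has exactly one solution on every compact interval. But $F(0,\tfrac12)>0$ and $F(1,\tfrac12)>0$, so $F$ is not pqm.

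Quasiconvexity is tested on segments. The second counterexample shows that no bound on the dimension of the simplices can be imposed in Definition 1.1, even for continuous bifunctions.

COUNTEREXAMPLE 2: Let $n\ge2$ and $K=\{(y_0,\dots,y_n):y_i\ge0,\ \sum y_i=1\}$. Put

$$r=1-\frac1{4n},\qquad\theta(t)=\min\Bigl\{\frac rn,\frac{r-t}{n-1}\Bigr\},$$

$$F(x,y)=(x_0-r)^+(r-y_0)^++\sum_{i=1}^n(x_i-r)^+\bigl(\theta(y_0)-y_i\bigr)^+ .$$

The function $F$ is continuous and vanishes on $\triangle$. Since $r>\frac n{n+1}$, we have $\theta(\frac1{n+1})>\frac1{n+1}$. Hence $F(x,y)>0$ when $x$ is any vertex of $K$ and $y$ is the barycentre, and $F$ is not pqm.

We claim that $S(C)$ is nonempty for every compact convex $C\subseteq K$, and connected whenever $\dim C<n$. Let $I$ be the set of indices $i$ for which some $u^i\in C$ has $u^i_i>r$. If $I=\emptyset$, then $S(C)=C$. If $0\in I$, then $S(C)=\{y\in C:y_0\ge r\}$, which is nonempty and convex.

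In the remaining case $S(C)$ is the union of the convex sets

$$S'=\{y\in C:ny_i\ge r\ \ \forall i\in I\},\qquad S''=\{y\in C:(n-1)y_i\ge r-y_0\ \ \forall i\in I\}.$$

The mean of the points $u^i$, $i\in I$, belongs to $S'$, and it also belongs to $S''$ if $|I|<n$. It remains to prove connectedness when $I=\{1,\dots,n\}$ and $\dim C<n$. The triangle inequality gives, for all real $a_i$,

$$\Bigl\|\sum_{i=1}^na_iu^i\Bigr\|_1\ge(2r-1)\sum_{i=1}^n|a_i| .$$

So the $u^i$ are linearly independent, and $C$ lies in their affine hull. For $y=\sum a_iu^i\in C$ it follows that

$$y_0\le(1-r)\sum_{i=1}^n|a_i|\le\frac{1-r}{2r-1}\le\frac1{3n}\le\frac rn .$$

Hence $\theta(y_0)=r/n$ on $C$, and $S(C)=S'$ is convex. This proves the claim.
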